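# Error distributions for random sequences conditioned on their discrepancy: a square-root law and a threshold for central limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoogland and Kleiss obtained the distribution of the integration error over random point *sets* of given quadratic discrepancy. We study its counterpart for infinite *sequences*. Independent uniform points are conditioned to keep their discrepancy, normalized to have constant mean, below a fixed level $s$ at all large sample sizes $N$. We assume that $s$ is below the mean, and that the discrepancy is translation invariant, with mode strengths that are positive and $p$-summable for some $p<2$. We construct this ensemble and find the limit law of the error as $N\to\infty$. Within a factor 9, the variance of a mode of strength $\sigma$ is multiplied by $(1+\lambda\sigma^2)^{-1/2}$, where $\lambda$ is determined by $s$. This is the square root of the form found for point sets. If afterwards $s\to0$, the error becomes Gaussian if and only if the integrand is rough. For the one-dimensional diaphony, this means that it does not belong to $H^{1/2}$.

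## 1 Introduction

The classical error bounds of Quasi-Monte Carlo integration multiply a norm of the integrand by a discrepancy of the points. They describe the worst case. For a confidence level of the kind available in ordinary Monte Carlo, one needs an ensemble of which the given points can be regarded as a typical member.

Hoogland and Kleiss [1] proposed the ensemble of $N$ independent uniform points conditioned on the value $s$ of their discrepancy $D_N$; see also [2]. They derived a master formula for the error distribution at large $N$. At its saddle point, the variance of a Fourier mode of strength $\sigma$ is multiplied by a factor of the form $1/(1+\lambda\sigma^2)$. In their one-dimensional model they found a Gaussian error at small $s$, even when the integrand is a single mode.

In practice one often uses a sequence, so that points can be added at will, and then every long initial segment must have a small discrepancy. We therefore ask: *what is the error distribution of a random sequence that satisfies $D_N\le s$ for all large $N$?* One might expect the answer of [1] again, or a smaller error, since more has been demanded of the points.

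The answer is different. We treat translation-invariant discrepancies in any dimension, with positive strengths obeying Eq. (1) below, and any square-integrable integrand. As in [1], the limit $N\to\infty$ is taken at fixed $s$, and only then is $s$ made small.

* The ensemble exists for every $s$ below the mean discrepancy of random points. Its error distribution is given by the ground state of an infinite-dimensional ellipsoid (Theorem 1).
* The reduction factor is $1/\sqrt{1+\lambda\sigma^2}$. The corresponding Gaussian bounds every even moment of the limiting error, and gives its variance within a factor 9 (Theorem 2).
* As $s\to0$, the error becomes Gaussian exactly when $\sum|v_j|^2/\sigma_j=\infty$, where $v_j$ are the Fourier coefficients of the integrand (Theorem 3).

For a single mode in the one-dimensional model of [1], the variance of the scaled error is of order $s/\log(1/s)$ for sequences, against $s^2$ for point sets. Informally, making the variance of a mode equal to a small number $m$ at one value of $N$ costs an entropy $\log(1/m)$. Keeping it there costs of order $1/m$ per unit of $\log N$.

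We know of no earlier study of this ensemble. That extensibility has a price is known for deterministic rules [4] and for the optimal diaphony [5]. Central limits are known for specific randomizations, such as scrambled nets [3]. The closest probabilistic results concern real-valued random walks with square-root boundaries. They are due to Breiman [6], Greenwood and Perkins [7], and Denisov, Sakhanenko, Terveer and Wachtel [8]. Theorem 1 is a Hilbert-space counterpart of these, and the passage to logarithmic time is Breiman's. The square root is familiar from an Ornstein–Uhlenbeck process whose *time-integrated* square is restricted; see [9]. Our constraint acts at every instant and couples infinitely many modes. The resulting law is not Gaussian, and Theorems 2 and 3 describe it.

Section 2 fixes the notation. Section 3 constructs the ensemble and derives the master formula. Section 4 determines the width of the distribution, and section 5 its shape at small $s$. Section 6 works out the case of the diaphony.

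## 2 Notation and definitions

The points lie in $[0,1)^D$. Choose one vector from each pair $\pm k$ of nonzero integer vectors, and list the chosen vectors as $k_1,k_2,\dots$. By *mode* $j$ we mean the two-component function
$$u_j(x)=\sqrt2\,(\cos2\pi k_j\cdot x,\ \sin2\pi k_j\cdot x).$$
The integrand is a real, nonconstant function $f=\int f+\sum_jv_j\cdot u_j$, with $v_j\in\mathbb R^2$ and $V=\sum|v_j|^2<\infty$. The error after $N$ points is $\eta_N=N^{-1}\sum_{i\le N}f(x_i)-\int f$.

Each mode has a strength $\sigma_j$. Throughout, we assume
$$\sigma_1\ge\sigma_2\ge\dots>0,\qquad\sum_j\sigma_j^p<\infty\quad\text{for some }0<p<2.\tag1$$
Let $\mathcal H$ be the Hilbert space of sequences $z=(z_j)$, $z_j\in\mathbb R^2$, with $\|z\|^2=Q(z)=\sum\sigma_j^2|z_j|^2<\infty$. The sum over $j\le M$ is written $Q_M$. The discrepancy, normalized as in [1], is
$$D_N=Q(Z^{(N)}),\qquad Z^{(N)}=S_N/\sqrt N,\qquad S_N=\sum_{i\le N}u(x_i).$$
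Under the law $\mathbb P$ of independent uniform points, its mean is $\langle s\rangle=2\sum\sigma_j^2$. Note that $\|u(x)\|^2=\langle s\rangle$ for all $x$.

For $0<s<\langle s\rangle$ and a starting index $n_0$, our ensemble is
$$\mathbb P_s=\lim_{T\to\infty}\mathbb P(\,\cdot\mid\mathcal A_T),\qquad\mathcal A_T=\{D_n\le s\text{ for }n_0\le n\le T\}.\tag2$$
The limit is taken on events determined by finitely many points. Its existence has to be proved.

Let $\gamma$ be the law on $\mathcal H$ under which all real coordinates are independent standard Gaussians, and $(\cdot,\cdot)$ the inner product of $L^2(\gamma)$. Let $W$ be the Brownian motion with $W(1)\sim\gamma$. The Ornstein–Uhlenbeck process
$$Z^z_t=e^{-t/2}z+U_t,\qquad U_t=e^{-t/2}W(e^t-1),$$
is reversible for $\gamma$. Its killed semigroup is
$$P_tF(z)=\mathbb E\big[F(Z^z_t);\ Q(Z^z_{t'})\le s\text{ for all }t'\le t\big].$$

We use the following standard facts.

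* Gaussian measures are log-concave. A translation cannot increase the centred Gaussian measure of a symmetric convex set (Anderson's inequality). For both, see [10].
* Two symmetric convex sets are non-negatively correlated under a centred Gaussian measure (Royen [12]).
* A probability measure with a log-concave density relative to the standard Gaussian satisfies $\operatorname{Var}G\le\mathbb E|\nabla G|^2$ [11].
* If $(F,F)=1$, then $\int F^2\log|F|\,d\gamma\le\int|\nabla F|^2d\gamma$ [13].

A *finite system* is a finite list of $M$ modes with positive strengths. A Lipschitz function on $\mathbb R^{2M}$ is *admissible* at level $s$ if it vanishes where $Q\ge s$. Put
$$\mathcal E(F)=\sum_j\mathcal E_j(F),\qquad\mathcal E_j(F)=\tfrac12\int|\nabla_jF|^2d\gamma .$$
Let $\theta(s)$ be the minimum of $\mathcal E$ over normalized admissible functions, let $\psi\ge0$ be the minimizer, and put $\nu=\psi^2\gamma$. The ground state $\psi$ is smooth on the closed ellipsoid and depends only on the moduli $|z_j|$. For smooth $G$,
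$$\mathcal E(G\psi)-\theta\,\mathbb E_\nu|G|^2=\tfrac12\mathbb E_\nu|\nabla G|^2.\tag3$$
The survival probability $P_t1(z)$ is jointly log-concave in $(z,s)$. Letting $t\to\infty$, as in [11], shows that $\psi$ is log-concave and that $\theta(s)$ is convex. Since $\theta$ is positive and tends to zero at infinity, it is strictly decreasing.

## 3 The error distribution

In this section constants may depend on $s$ and on the strengths.

### The ground state

For any $s>0$, let $\theta_M,\psi_M$ belong to the first $M$ modes, and let $P^M_t$ be the semigroup on $L^2(\gamma)$ killed when $Q_M>s$. Eq. (3) and the variance inequality give a spectral gap of at least $1/2$. The unconstrained modes have gap $1/2$ as well. Hence
$$\big\|e^{\theta_Mt}P^M_tF-(\psi_M,F)\psi_M\big\|_{L^2}\le e^{-t/2}\|F\|_{L^2}.$$
The $\theta_M$ increase to a convex limit $\theta(s)$. It is finite, because $e^{-\theta_M}\ge(1,P_11)>0$. By Jensen's inequality and [13],
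$$(\psi_M,1)\ge\exp\Big(-\int\psi_M^2\log\psi_M\,d\gamma\Big)\ge e^{-2\theta}.$$
Since $P^M_t\to P_t$ strongly for every $t$, the sequence $(\psi_M,1)\psi_M$ is Cauchy. Thus $\psi_M$ converges in $L^2(\gamma)$ to a unit vector $\psi$, and
$$e^{\theta t}P_tF\to(\psi,F)\psi\ \text{ in }L^2,\qquad\|P_t\|\le e^{-\theta t},\qquad(1,P_t1)\ge e^{-\theta(t+4)}.\tag4$$
We again write $\nu=\psi^2\gamma$. It is the limit of $\psi_M^2\gamma$ in total variation.

### Moving the boundary

Now let $s<\langle s\rangle$, $r=\sqrt s$ and $0<\alpha<1/2$. Define
$$g_t(z,\delta)=\mathbb P\big(\|Z^z_{t'}\|\le r+\delta e^{-\alpha t'}\text{ for all }t'\le t\big).$$
We claim that
$$\sup_{z,\,t\ge0}e^{\theta t}g_t(z,1)<\infty,\qquad\lim_{\delta\downarrow0}\ \sup_{z,\,t\ge1}e^{\theta t}\big[g_t(z,\delta)-g_t(z,-\delta)\big]=0.\tag5$$

For the first claim we may assume $\|z\|\le r+1$. Replace the starting point by one drawn from $\gamma$, and retain the event that it lies in the unit ball. With $r_k=r+(r+3)e^{-\alpha k}$, Eq. (4) gives
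$$\gamma(Q\le1)\,g_t(z,1)\le\prod_{0\le k<\lfloor t\rfloor}e^{-\theta(r_k^2)}.$$
By convexity $\sum_k[\theta(s)-\theta(r_k^2)]<\infty$, which proves the claim.

For the second claim fix a small $d>0$, and first let $\|z\|>r-d$. The drift of $Q(Z_t)$ is $\langle s\rangle-Q(Z_t)$, which is bounded below by a positive constant on the ball of radius $r+d$. The mean exit time from this ball is therefore $O(d)$, and so is $g_1(z,d)$. The Markov property and the first claim give $e^{\theta t}g_t(z,d)\le Cd$ for $t\ge1$.

Next let $\|z\|\le r-d$. Let $b_L(t')$ equal $d/2$ for $t'\le L$ and $r$ afterwards. By the inequalities of Royen and Anderson, and Eq. (4),
$$\mathbb P\big(\|U\|\le b_L\text{ on }[0,t]\big)\ge\exp\big[-\theta(s)(t+4)-\theta(d^2/4)(L+4)\big].$$
Average $b_L$ over $L=1,2,\dots$ with weights $(1-e^{-\alpha})e^{-\alpha(L-1)}$. The averaged boundary is at most $r-(r-d/2)e^{-\alpha t'}$. The probability is log-concave in the boundary, so
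$$g_t(z,-d/2)\ge c_d\,e^{-\theta t},\qquad c_d>0 .$$
The concave functions $\delta\mapsto\log[e^{\theta t}g_t(z,\delta)]$ are thus uniformly bounded on $[-d/2,d/2]$, and hence uniformly Lipschitz near zero. Letting $\delta\to0$ and then $d\to0$ completes the proof of Eq. (5).

Let $F$ be bounded and uniformly continuous. Paths started a distance $\delta$ apart differ by $\delta e^{-t/2}$. So Eq. (5) makes the functions $e^{\theta t}P_tF$, $t\ge1$, uniformly bounded and uniformly equicontinuous. Since $\gamma$ has full support, $\psi$ has a bounded, uniformly continuous version, and
$$e^{\theta t}P_tF(z)\to(\psi,F)\,\psi(z)\qquad\text{for every }z.\tag6$$

### From the points to the diffusion

For some $\alpha>0$ and all large $n$, the walk and the Brownian motion can be coupled so that
$$\mathbb P\Big(\sup_{\tau\le n}\|S_{\lfloor\tau\rfloor}-W(\tau)\|>n^{1/2-\alpha}\Big)\le n^{-\alpha}.\tag7$$
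To see this we use Yurinskii's theorem [14]. A sum of independent centred vectors $\xi_i\in\mathbb R^k$ can be coupled to a Gaussian of the same covariance within distance $3\delta$, except with probability $Cb(1+|\log b|/k)$, where $b=k\delta^{-3}\sum\mathbb E|\xi_i|^3$.

Put $q=\lceil n^{1/20}\rceil$ and cut the steps into $q$ nearly equal groups. Apply the theorem to the first $q$ modes of each group, in the norm of $\mathcal H$, with $\delta=\sqrt n/q^2$. At the ends of the groups the accumulated error is at most $3\sqrt n/q$, except with probability $O(q^7n^{-1/2}\log n)$. By Doob's inequality with fourth moments, an oscillation within some group exceeds a fixed fraction of $n^{1/2-\alpha}$ with probability $O(n^{4\alpha}/q)$. The remaining modes do so with probability $O(n^{2\alpha}q^{1-2/p})$, by Doob's inequality and Eq. (1). A small $\alpha$ now gives Eq. (7).

Write
$$\Pi_{n,T}F(z)=\mathbb E\big[F(Z^{(T)});\ D_i\le s\text{ for }n\le i\le T\big]$$
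for the walk started from $Z^{(n)}=z$. Couple it to $W$ by Eq. (7), independently on the blocks $[N_k,N_{k+1}]$, where $N_k=2^kn$. Call a block *bad* if the coupling fails there. The Brownian version of the normalized walk at time $\tau$ is $Z^z_{\log(\tau/n)}$. Along a run of good blocks, the two processes, started from a common point, differ by at most $C\tau^{-\alpha}$.

Among the blocks with $N_k<T$, consider the last bad one. By Eq. (5), the probability that it has index $k$ and that the walk survives to $T$ is at most
$$\Pi_{n,N_k}1(z)\cdot N_k^{-\alpha}\cdot C\,(T/N_k)^{-\theta}.$$
Survival without a bad block has probability at most $C(T/n)^{-\theta}$. Consequently the finite number
$$a_T=\max_{n\le T'\le T}\ \sup_z\ (T'/n)^\theta\,\Pi_{n,T'}1(z)$$
satisfies $a_T\le C+Cn^{-\alpha}a_T$. It is therefore bounded, uniformly in $T$, for large $n$.

It follows that survival together with a bad block has probability $O(n^{-\alpha}(T/n)^{-\theta})$ for the walk. The same decomposition gives this bound for the diffusion. When no block is bad, we use Eq. (5) with $\delta=Cn^{-\alpha}$. For bounded, uniformly continuous $F$ we obtain
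$$\Pi_{n,T}1\le C(T/n)^{-\theta},\qquad\lim_{n\to\infty}\ \sup_{z,\,T\ge3n}(T/n)^\theta\big|\Pi_{n,T}F(z)-P_{\log(T/n)}F(z)\big|=0.\tag8$$

### The master formula

Fix a large $n_0$, on which constants may now depend. Then $n^\theta\mathbb P(\mathcal A_n)$ is bounded. For an event $A$ determined by finitely many points, put
$$c_n(A)=n^\theta\,\mathbb E[\psi(Z^{(n)});A\cap\mathcal A_n].$$
Apply the Markov property at time $n$, then Eqs. (8) and (6). Every limit point, as $T\to\infty$, of $T^\theta\mathbb E[F(Z^{(T)});A\cap\mathcal A_T]$ differs from $c_n(A)(\psi,F)$ by an amount that tends to zero with $1/n$. Hence $c_n(A)$ has a limit $c(A)$, and
$$T^\theta\,\mathbb E[F(Z^{(T)});A\cap\mathcal A_T]\to c(A)\,(\psi,F).\tag9$$

Let $c_*$ be the value of $c$ on the sure event. The same estimate at $n=n_0$, with the central limit theorem in $\mathcal H$, gives $n_0^{-\theta}c_*\to(\psi,1)$ as $n_0\to\infty$. So $c_*>0$ for large $n_0$, and the limit (2) equals $c(A)/c_*$.

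Uniformly over events $A$ determined by the first $N\ge n_0$ points, Eq. (8) also gives
$$\mathbb P_s(A)\le CN^\theta\,\mathbb P(A\cap\mathcal A_N),\qquad\mathbb P_s(A)=\frac{N^\theta}{c_*}\,\mathbb E\big[\psi(Z^{(N)})+o(1);A\cap\mathcal A_N\big].\tag{10}$$
The inequality gives countable additivity for each $N$, so $\mathbb P_s$ extends to a law on infinite sequences. The equality, together with Eq. (9) for $F\psi$, shows that $Z^{(N)}$ converges in law to $\nu$.

This settles trigonometric polynomials, for which $\sqrt N\eta_N$ is a bounded continuous function of $Z^{(N)}$ on $\{Q\le s\}$. For a general $h$ of mean zero and $n_0\le n\le N\le2n$, Eq. (10) and independence give
$$\mathbb E_s\Big(\sum_{n<i\le N}h(x_i)\Big)^2\le CN^\theta\,\mathbb P(\mathcal A_n)\,(N-n)\int h^2\le C'n\int h^2 .$$
The first $n_0$ points have a bounded density. Summing the $L^2$ norms over dyadic blocks gives $\mathbb E_sN\eta_N^2\le CV$ for every integrand. We may therefore approximate $f$ in $L^2$, and we have proved the following.

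**Theorem 1.** *Assume Eq. (1), let $0<s<\langle s\rangle$, and let $n_0$ be large enough. Then $\mathbb P(\mathcal A_T)\sim cT^{-\theta(s)}$ with $c>0$, and the ensemble (2) exists. In this ensemble, for every square-integrable $f$, the scaled error $\sqrt N\eta_N$ converges in law, with convergence of second moments, to*
$$X=\sum_jv_j\cdot z_j,\qquad z\sim\nu=\psi^2\gamma .\tag{11}$$
*The limit does not depend on $n_0$.*

## 4 The width of the distribution

We have no closed form for $\psi$. We shall instead compare $\theta$ with the eigenvalues of systems that have more or fewer modes. Until the end of this section the system is finite, with $M\ge3$, and all constants are absolute. Put $m_j=\frac12\mathbb E_\nu|z_j|^2$.

In terms of $\Psi=\psi\sqrt{d\gamma/dz}$ we have
$$\mathcal E_j(\psi)=K_j+\frac{m_j}4-\frac12,\qquad K_j=\frac12\int|\nabla_j\Psi|^2dz\ \ge\ \frac1{4m_j},\tag{12}$$
by the uncertainty principle. Dilating $\Psi$ gives $\theta(bs)\le\sum_j(K_j/b+bm_j/4-1/2)$, with equality at $b=1$. The convex function $\theta$ is therefore differentiable. We define
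$$\lambda=-8\theta'(s)>0,\qquad\omega_j=\sqrt{1+\lambda\sigma_j^2},\qquad B=\sum_j\frac{|v_j|^2}{\omega_j}.\tag{13}$$
Differentiating at $b=1$ gives
$$\lambda s\ge2\sum_j\Big(\frac1{m_j}-m_j\Big).\tag{14}$$

### Adding modes

Add some new modes, labelled by $i$, and mark the quantities of the enlarged system by a plus sign. If the new variables are frozen, they use an amount $h=\sum_i\sigma_i^2|z_i|^2$ of the discrepancy. The old variables then have energy at least $\theta(s-h)\ge\theta(s)+\lambda h/8$ per unit squared norm. This is the Born–Oppenheimer lower bound [15], followed by convexity. Using Eq. (12) for the new modes, we find
$$\theta^+-\theta\ \ge\ \sum_i\left[\frac{\omega_i-1}2+\frac{(1-\omega_im_i^+)^2}{4m_i^+}\right].\tag{15}$$
Here $\omega_i$ is computed with the $\lambda$ of the smaller system.

We next use the equivalence between angular momentum and extra dimensions [16]. Regard $z_j$ as a complex number, and let $G=H\Gamma$ be of one of two types:

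* $H=\prod_jz_j^{\ell_j}$ with integers $\ell_j\ge0$, and $\Gamma=1$;
* $H$ is one real coordinate of $z_j$, and $\Gamma$ is smooth, real and even in that coordinate. Here we put $\ell=e_j$, the $j$th unit vector.

In both cases $H$ is harmonic and homogeneous of degree $|\ell|$. With $F=\Gamma\psi$, integration by parts gives
$$\mathcal E(HF)=\frac12\int|\nabla F|^2|H|^2d\gamma+\frac{|\ell|}2\int F^2|H|^2d\gamma .$$
The weight $|H|^2$ is the radial Jacobian that turns $\mathbb R^2$ into $\mathbb R^{2+2\ell_j}$ in the first case, and $\mathbb R$ into $\mathbb R^3$ in the second. Thus $F$ is admissible for the system with $\ell_j$ extra copies of each mode $j$, and the first term is at least $\theta^+\int F^2|H|^2d\gamma$. Eqs. (3) and (15) yield
$$\mathbb E_\nu|\nabla G|^2\ \ge\ \Big(\sum_j\ell_j\omega_j\Big)\,\mathbb E_\nu|G|^2.\tag{16}$$

For the moments $I_\ell=\mathbb E_\nu\prod|z_j|^{2\ell_j}$ this reads
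$$\Big(\sum_j\ell_j\omega_j\Big)I_\ell\le2\sum_j\ell_j^2\,I_{\ell-e_j}.$$
By induction, $I_\ell\le\prod_j\ell_j!\,(2/\omega_j)^{\ell_j}$. The right side is the same moment for independent Gaussian coordinates of variances $1/\omega_j$. Given the moduli, the phases of the $z_j$ are independent and uniform, so $\mathbb EX^{2k}$ is a non-negative combination of the $I_\ell$. Hence
$$m_j\le1/\omega_j,\qquad\mathbb EX^{2k}\le(2k-1)!!\,B^k.\tag{17}$$
Inserting the first bound in Eq. (14), we also get
$$s\ge2\sum_j\sigma_j^2/\omega_j.\tag{18}$$

### Removing a mode

Mark the system without mode $j$ by a minus sign. The function $(1-\sigma_j|z_j|/\sqrt h)_+$ has Rayleigh quotient at most $8\sigma_j^2/h$. Its product with $\psi^-$ is admissible at level $s+h$, so
$$\theta(s)-\lambda h/8\le\theta(s+h)\le\theta^-(s)+8\sigma_j^2/h .$$
We optimize over $h$. Since the other modes contribute at least $\theta^-$ to $\mathcal E(\psi)$,
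$$\mathcal E_j(\psi)\le\theta-\theta^-\le2\sigma_j\sqrt\lambda.\tag{19}$$
By Eq. (12),
$$1/m_j\le2+8\sigma_j\sqrt\lambda\le9\,\omega_j.\tag{20}$$

### Weak modes

For a weak mode the factor 9 can be replaced by one close to unity. We show this by letting the strongest mode make room for it.

Put $y=|z_1|^2/2$ and $\Phi(y)=e^{-y/2}\psi$, regarded as an element of the Gaussian $L^2$ space of the other modes. Define the continuous functions
$$\rho=\|\Phi\|_{L^2}^2,\qquad a=\|\Phi'\|_{L^2}^2+\rho/4,\qquad e=\sum_{i>1}\mathcal E_i(\Phi)-(\theta+\tfrac12)\rho .$$
The *excess energy* $\mathcal E(\psi)-\theta\cdot(\psi,\psi)$ equals $\int_0^\infty(ya+e)\,dy$, and it is zero.

Up to a factor $2\pi$, $\rho$ is the planar density of $z_1$. This density is radial and log-concave. Hence $\rho$ is nonincreasing, and $\rho(0)\le C/m_1\le C\omega_1$.

For $h\ge0$, the shifted function $\Phi(\cdot+h)$ is admissible at level $s-2\sigma_1^2h$. Its squared norm is at least $1-C\omega_1h$. Its excess energy, still relative to $\theta(s)$, is
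$$R(h)=\int_h^\infty[(y-h)a+e]\,dy\ \ge0,\qquad R'(h)=-e(h)-\int_h^\infty a\,dy .$$
Since $R(0)=0$, we have $R'(0)\ge0$. Applying Eq. (19) to mode 1 then gives
$$\int_0^\infty\|\Phi'\|_{L^2}^2\,dy\le-e(0)\le\big(2\sigma_1\sqrt\lambda+\tfrac12\big)\rho(0)\le C\omega_1^2.\tag{21}$$

To bound $R$ from above, take the function equal to $\Phi(y)$ for $y\le h$, to $\Phi(h)$ on $[h,h+\delta]$, and to $\Phi(y-\delta)$ afterwards. Its excess energy is
$$\delta\,[h\rho(h)/4-R'(h)]+O(\delta^2).$$
It is admissible at level $s+2\sigma_1^2\delta$, so by convexity this excess is at least $-\lambda\sigma_1^2\delta/4+O(\delta^2)$. Thus $R'(h)\le[\lambda\sigma_1^2+h\rho(h)]/4$, and
$$R(h)\le\lambda\sigma_1^2h/4+C\omega_1h^2.\tag{22}$$
Dividing by the squared norm, we have for $0\le h\le c/\omega_1$
$$\theta(s-2\sigma_1^2h)-\theta(s)\le\lambda\sigma_1^2h/4+C\omega_1^3h^2.\tag{23}$$

Now let $\epsilon=\sigma_j^2/\sigma_1^2$ be small, and apply Eqs. (21) and (22) to the system without mode $j$. Put $\omega=(1+\lambda^-\sigma_j^2)^{1/2}$, so that $\sqrt\epsilon\,\omega_1^-\le\omega$. Treat $t=|z_j|^2/2$ in the same way as $y$, and take for the full system the admissible function
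$$\Xi(t,y)=\sqrt\omega\,e^{-\omega t/2}\,\Phi^-(y+\epsilon t).$$
Its squared norm is at least $1-C\sqrt\epsilon$. The old modes contribute to its excess energy over $\theta^-$ the amount
$$\int_0^\infty\omega e^{-\omega t}R^-(\epsilon t)\,dt\le\frac{\omega^2-1}{4\omega}+C\sqrt\epsilon .$$
Mode $j$ contributes
$$\iint t\,\|\partial_t\Xi+\Xi/2\|_{L^2}^2\,dy\,dt\le\frac1\omega\Big(\frac{\omega-1}2+C\epsilon\,\omega_1^-\Big)^2\le\frac{(\omega-1)^2}{4\omega}+C\sqrt\epsilon\,\omega .$$
Altogether, $\theta-\theta^-\le(\omega-1)/2+C\sqrt\epsilon\,\omega$. Comparison with Eq. (15) gives $(1-\omega m_j)^2\le C\sqrt\epsilon\,\omega m_j$, and hence $\omega m_j\ge1-C\epsilon^{1/4}$.

It remains to compare $\omega$ with $\omega_j$. By convexity, the inequality $\theta^-\le\theta$, and Eqs. (19) and (23),
$$\frac{\lambda^-\sigma_1^2h}4\le\theta^-(s-2\sigma_1^2h)-\theta^-(s)\le\frac{\lambda\sigma_1^2h}4+C\omega_1^3h^2+2\sqrt\epsilon\,\omega_1 .$$
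Take $h=\epsilon^{1/4}/\omega_1$. Since $\epsilon\omega_1^2\le\omega_j^2$, we obtain $\omega^2\le(1+C\epsilon^{1/4})\omega_j^2$. Therefore
$$0\le\delta_j:=1-\omega_jm_j\le C\sqrt{\sigma_j/\sigma_1}.\tag{24}$$
When $\epsilon$ is not small, this holds trivially.

### The distance to a Gaussian

By rotational symmetry we may write $X/\sqrt B=\sum w_j\xi_j$. Here $\xi_j=\sqrt{\omega_j}\,\zeta_j$, where $\zeta_j$ is the first coordinate of $z_j$, and $w_j^2=|v_j|^2/(\omega_jB)$. The characteristic function of $X/\sqrt B$ is $\mathbb E_\nu\prod\cos(tw_j\xi_j)$. We remove its factors one at a time, strongest mode first, using a differential equation in the manner of Stein and Tikhomirov [17].

Put
$$F=\prod_{i>j}\cos(tw_i\xi_i),\qquad\phi(b)=\mathbb E_\nu F\cos b\xi_j,\qquad G=F\sin b\xi_j .$$
Since $\omega_i\le\omega_j$ for $i>j$, and $\mathbb E_\nu\xi_j^2\le1$, we have $\mathbb E_\nu|\nabla G|^2\le\omega_jb^2(1+t^2)$.

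By Eq. (16), the quadratic form $\mathbb E_\nu|\nabla G|^2-\omega_j\mathbb E_\nu G^2$ is non-negative on functions odd in $\zeta_j$. Its value on $\zeta_j$ is $\delta_j$. Its bilinear form on the pair $(\zeta_j,G)$ is $\sqrt{\omega_j}\,(\phi'+b\phi)$. The Cauchy–Schwarz inequality gives $|\phi'+b\phi|\le|b|\sqrt{\delta_j(1+t^2)}$, and so
$$|\phi(b)-e^{-b^2/2}\phi(0)|\le\tfrac12b^2\sqrt{\delta_j(1+t^2)} .$$
Set $b=tw_j$ and sum over $j$. Using $\sum w_j^2=1$ and $\sum w_j^2\delta_j=1-\mathbb EX^2/B$, we find
$$\Big|\mathbb Ee^{itX/\sqrt B}-e^{-t^2/2}\Big|\le\frac{t^2}2\sqrt{1+t^2}\,\sqrt{1-\frac{\mathbb EX^2}B}.\tag{25}$$

Finally we let $M\to\infty$. The convex functions $\theta_M$ converge, so their derivatives are locally uniformly bounded. By Eq. (23) and convexity, their second differences with step $h$ are $O(h^2)$, locally uniformly in $s$ and uniformly in $M$. The limit $\theta$ thus has no corners, and $\theta_M'\to\theta'$.

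The measures converge in total variation, and each fixed coordinate is bounded for large $M$. Our inequalities therefore pass to the limit for trigonometric polynomials. They extend to all $f$ by $L^2$ approximation and Fatou's lemma.

**Theorem 2.** *Under the assumptions of Theorem 1, $\theta$ is differentiable. Put*
$$\lambda=-8\theta'(s),\qquad B=\sum_j\frac{|v_j|^2}{\sqrt{1+\lambda\sigma_j^2}} .$$
*For every square-integrable $f$, the limiting error satisfies*
$$\tfrac19B\le\mathbb EX^2\le B,\qquad\mathbb EX^{2k}\le(2k-1)!!\,B^k\quad(k\ge1).$$
*Eqs. (18), (24) and (25) also hold.*

Since $X$ is symmetric, the moment bounds give the confidence statement
$$\mathbb P(|X|>x)\le2e^{-x^2/2B}.$$
One need not know $\theta$ in order to use it. Define $\lambda_0$ by
$$s=\bar s(\lambda_0),\qquad\bar s(\mu)=2\sum_j\frac{\sigma_j^2}{\sqrt{1+\mu\sigma_j^2}}.\tag{26}$$
Eq. (18) says that $\lambda\ge\lambda_0$. The upper bounds on moments and tails thus remain true with $\lambda_0$ in place of $\lambda$. In particular, the limiting variance is strictly below the Monte Carlo value $V$.

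## 5 Small discrepancy: central limits

We now let $s\to0$, so that $\lambda_0\to\infty$. Constants may depend on the strengths, but not on $s$. We first compare $\lambda$ with $\lambda_0$. Put
$$\theta_0(s)=\max_{\mu\ge0}\Big[\frac12\sum_j\Big(\sqrt{1+\mu\sigma_j^2}-1\Big)-\frac{\mu s}8\Big].\tag{27}$$
The maximum is attained at $\lambda_0$.

Consider a large finite system, with its own $\lambda_0$ and $\theta_0$. Let $\varphi^2\gamma$ be the Gaussian law whose coordinates have variances $1/\omega_{0j}$, where $\omega_{0j}=(1+\lambda_0\sigma_j^2)^{1/2}$. Then $\varphi$ is the ground state in the oscillator potential $\lambda_0Q/8$. With $Y=\lambda_0(s-Q)/8$, this gives
$$\mathcal E(G\varphi)-\theta_0\int G^2\varphi^2d\gamma=\int\Big(\tfrac12|\nabla G|^2+YG^2\Big)\varphi^2d\gamma .$$
The choice $G=\psi/\varphi$ shows that $\theta-\theta_0\ge\mathbb E_\nu Y$.

For an upper bound choose $G=Y_+$. Under $\varphi^2\gamma$, $Y$ is a linear combination of independent centred exponential variables. Its variance is
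$$\tau^2=\frac1{16}\sum_j\frac{\lambda_0^2\sigma_j^4}{\omega_{0j}^2}\le\lambda_0\langle s\rangle,$$
and $\mathbb EY^4\le9\tau^4$. Hence $\mathbb EY_+^2\ge(\mathbb E|Y|/2)^2\ge c\tau^2$ and $\mathbb EY_+^3\le C\tau^3$. Also $\mathbb E|\nabla Y|^2\le2\omega_{01}\tau^2$. So $\theta-\theta_0\le C(\omega_{01}+\tau)$. Letting $M\to\infty$, we obtain for small $s$
$$0\le\frac{\lambda_0}8\,\mathbb E_\nu(s-Q)\le\theta-\theta_0\le C\sqrt{\lambda_0}.\tag{28}$$

For fixed $b>1$, put $s'=\bar s(b\lambda_0)<s$. Convexity and Eqs. (27) and (28) give
$$\frac\lambda8(s-s')\le\theta(s')-\theta(s)\le\frac{b\lambda_0}8(s-s')+C\sqrt{b\lambda_0}.$$
By Fatou's lemma, $\liminf\sqrt{\lambda_0}\,(s-s')\ge2(1-b^{-1/2})\sum\sigma_j$. Therefore
$$\lambda_0\le\lambda\le C\lambda_0,\qquad\text{and}\quad\lambda\sim\lambda_0\ \text{ if }\ \sum\sigma_j=\infty.\tag{29}$$

The shape of the error distribution is decided by
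$$\Lambda(f)=\sum_j\frac{|v_j|^2}{\sigma_j}=\lim_{s\to0}\sqrt\lambda\,B .$$

Suppose first that $\Lambda(f)=\infty$. Then $w_j^2\le|v_j|^2/(\sigma_j\sqrt\lambda B)\to0$ for each fixed $j$. By Eq. (24), $\sum w_j^2\delta_j\to0$. Eq. (25) now shows that $X/\sqrt B$ tends to a standard Gaussian.

Suppose next that $\Lambda(f)<\infty$. The error is then carried by the strongest modes. We shall see that the weak modes fluctuate too little to allow these to have Gaussian tails.

We need an inequality of Klartag [18, Lemma 4]. If $(\zeta_i)$ has a log-concave density that is even in each coordinate, and $\Sigma=\sum a_i\zeta_i^2$ with $a_i\ge0$, then
$$\operatorname{Var}\Sigma\le\tfrac83\sum a_i^2\,\mathbb E\zeta_i^4\le16\beta^2,\qquad\beta^2=\sum(a_i\mathbb E\zeta_i^2)^2 .$$
The second step uses $\mathbb E\zeta^4\le6(\mathbb E\zeta^2)^2$, valid for even log-concave densities.

The hypotheses remain true when the density is weighted by $e^{-t\Sigma}$, $t\ge0$. Under this weighting,
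$$\Big|\frac d{dt}\mathbb E_t\zeta_i^2\Big|=|\operatorname{Cov}_t(\zeta_i^2,\Sigma)|\le16\,\beta(t)\,\mathbb E_t\zeta_i^2 ,$$
so $\beta'\le16\beta^2$. If $\beta(0)\le\epsilon$, then $\beta(t)\le2\epsilon$ for $t\le1/(32\epsilon)$. The second derivative of $\log\mathbb Ee^{-t\Sigma}$ is at most $64\epsilon^2$ on this interval, and hence
$$\mathbb E\exp\frac{\mathbb E\Sigma-\Sigma}{32\epsilon}\le2.\tag{30}$$

The finite-dimensional marginals of $\nu$ are log-concave and even in each coordinate. By Fatou's lemma, Eq. (30) applies to $\Sigma=\sqrt\lambda\,(Q-Q_k)$. Since $\sqrt\lambda\,\sigma_j^2m_j\le\sigma_j$, we may take $\epsilon=\epsilon_k=(2\sum_{j>k}\sigma_j^2)^{1/2}$.

The constraint $Q\le s$ and Eqs. (28) and (29) give
$$\sqrt\lambda\,Q_k\le\sqrt\lambda\,\mathbb E_\nu(s-Q)+\sqrt\lambda\,\mathbb E_\nu Q_k+\mathbb E_\nu\Sigma-\Sigma\le C_k+\mathbb E_\nu\Sigma-\Sigma .$$
So, for every $k$,
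$$\limsup_{s\to0}\ \mathbb E_\nu\exp\frac{\sqrt\lambda\,Q_k}{32\epsilon_k}<\infty.\tag{31}$$

Given $A>0$, choose $J$ with $\sum_{j>J}|v_j|^2/\sigma_j\le1/(16A)$. Split $X=X'+X''$ into the modes $j\le J$ and $j>J$. The moment bounds of Theorem 2 give $\mathbb E\exp(4A\sqrt\lambda X''^2)\le\sqrt2$. For all $k\ge J$ we have $X'^2\le Q_k\sum_{j\le J}|v_j|^2/\sigma_j^2$. As $\epsilon_k\to0$, Eq. (31) with a large $k$ bounds $\mathbb E\exp(4A\sqrt\lambda X'^2)$. By the Cauchy–Schwarz inequality, $\mathbb E\exp(A\sqrt\lambda X^2)$ stays bounded.

Since $\sqrt\lambda\,\mathbb EX^2$ stays between two positive constants, every limit point of the standardized error has variance one and tails lighter than those of any Gaussian. We have reached the following dichotomy.

**Theorem 3.** *Assume Eq. (1), fix a nonconstant square-integrable $f$, and let $s\to0$ in the limit law (11).*

*(a) If $\Lambda(f)=\infty$, then $\mathbb EX^2\sim B$, and $X/\sqrt B$ converges in law to a standard Gaussian.*

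*(b) If $\Lambda(f)<\infty$, then $\mathbb EX^2\asymp\lambda_0^{-1/2}$, and no subsequence of $X/\sqrt{\mathbb EX^2}$ has a Gaussian limit. Every limit point $\xi$ has variance one and satisfies $\mathbb Ee^{A\xi^2}<\infty$ for all $A$.*

*Moreover $\theta=\theta_0+O(\sqrt{\lambda_0})$. If $\sum\sigma_j=\infty$, one may replace $\lambda$ by $\lambda_0$ in (a).*

Part (b) bears on the worst-case bound $N\eta_N^2\le s\sum|v_j|^2/\sigma_j^2$. Every integrand for which this bound is finite falls under (b). By Eq. (26), $s\sqrt{\lambda_0}\to2\sum\sigma_j$. So if $\sum\sigma_j<\infty$, then $\mathbb EX^2\asymp s$: for each such integrand the worst-case bound has the correct order in $s$.

## 6 A realistic model: the diaphony

The diaphony has strengths $\sigma(k)=1/r(k)$, where $r(k)=\prod_{\mu=1}^D\max(1,|k^\mu|)$. Eq. (1) holds for every $1<p<2$, and $\sum\sigma_j=\infty$. For $D=1$ this is the model of section 5 of [1].

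Put $a=\sqrt{\lambda_0}$. We use the standard estimates
$$\sum_{r(k)\le a}\frac1{r(k)}\sim\frac{(2\log a)^D}{D!},\qquad\sum_{r(k)\le a}\frac1a+\sum_{r(k)>a}\frac a{r(k)^2}=O(\log^{D-1}a).$$
They show that
$$as=\sum_{k\ne0}\frac a{r\sqrt{r^2+a^2}}\qquad\text{and}\qquad\frac1a\sum_{k\neq0}\Big(\sqrt{1+a^2/r^2}-1\Big)$$
are both asymptotic to $(2\log a)^D/D!$. Eqs. (27)–(29) then give
$$\sqrt\lambda\sim\frac{L_s}s,\qquad\theta(s)\sim\frac{L_s^2}{8s},\qquad L_s=\frac{(2\log(1/s))^D}{D!}.\tag{32}$$

The condition $\Lambda(f)<\infty$ defines the periodic Sobolev space of dominating mixed smoothness $1/2$. The Gaussian limit therefore holds exactly for the integrands outside this space. Inside it, $B\sim\Lambda(f)\,s/L_s$.

By Eq. (28), $\mathbb E_\nu Q=s\,[1-O(1/L_s)]$. A typical long initial segment thus has discrepancy close to $s$, and we may compare it with a typical point *set* of discrepancy $s$. We do so for $D=1$.

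First take a single mode of frequency $k$. The saddle-point calculation of [1] gives, for point sets, a Gaussian of variance $V/(1+\pi^2/k^2s^2)\sim Vk^2s^2/\pi^2$. For sequences there is no Gaussian limit, and the variance lies between $B/9$ and $B$, where
$$B\sim\frac{Vks}{2\log(1/s)} .$$
For fixed $k$, this differs from the worst-case value $Vk^2s$ only by a logarithm.

Next take the indicator of an interval of length $l\in(0,1)$. Here $|v_j|^2=(1-\cos2\pi jl)/(\pi j)^2$, so $\Lambda(f)=\infty$. Summation by parts shows that the cosines contribute $O(\lambda^{-1/2})$ to $B$. Hence
$$B=\frac{\bar s(\lambda)}{2\pi^2}+O(\lambda^{-1/2})\sim\frac s{2\pi^2}.$$
The error is asymptotically Gaussian, with a width that does not depend on the interval.

## 7 Conclusions and outlook

Under Eq. (1), conditioning on the discrepancy defines an ensemble of infinite sequences, with a limiting error distribution for every square-integrable integrand. The suppression of each mode follows a square-root law, and Gaussian moment and tail bounds hold at every level $s<\langle s\rangle$. At small $s$ the distribution itself becomes Gaussian precisely when $\sum|v_j|^2/\sigma_j$ diverges.

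Two questions remain open. For smooth integrands we have excluded every Gaussian limit point, but we have not shown that there is only one limit point. Also, our level $s$ is fixed while $N\to\infty$, whereas the best sequences have $D_N\to0$. Formally, setting $\sqrt\lambda\asymp N$ in Eq. (32) gives $s\asymp(\log N)^D/N$, which is the optimal order for the diaphony of sequences [5]. This suggests, without proving it, that the square-root law extends to levels that decrease with $N$.

## References

[1] J. Hoogland and R. Kleiss, *Discrepancy-based error estimates for Quasi-Monte Carlo. III: Error distributions and central limits*, Comput. Phys. Commun. 101 (1997).

[2] R. Kleiss and A. Lazopoulos, *Error in Monte Carlo, quasi-error in Quasi-Monte Carlo*, Comput. Phys. Commun. 175 (2006).

[3] W.-L. Loh, *On the asymptotic distribution of scrambled net quadrature*, Ann. Statist. 31 (2003).

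[4] A. B. Owen, *A constraint on extensible quadrature rules*, Numer. Math. 132 (2016).

[5] P. Kritzer, N. Nagel and F. Pillichshammer, *Infinite sequences with optimal diaphony, periodic $L_2$-discrepancy, and beyond*, arXiv:2606.05482.

[6] L. Breiman, *First exit times from a square root boundary*, Proc. Fifth Berkeley Symp., Vol. II, Part 2 (1967).

[7] P. Greenwood and E. Perkins, *A conditioned limit theorem for random walk and Brownian local time on square root boundaries*, Ann. Probab. 11 (1983).

[8] D. Denisov, A. Sakhanenko, S. Terveer and V. Wachtel, *Random walks with square-root boundaries: the case of exact boundaries $g(t)=c\sqrt{t+b}-a$*, arXiv:2501.04554.

[9] F. Aurzada, M. Lifshits and M. Wiegand, *Ornstein–Uhlenbeck process conditioned to have restricted $L_2$-norm*, arXiv:2608.21090.

[10] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society (1998).

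[11] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal. 22 (1976).

[12] T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat. 48 (2014).

[13] L. Gross, *Logarithmic Sobolev inequalities*, Amer. J. Math. 97 (1975).

[14] D. Pollard, *A User's Guide to Measure Theoretic Probability*, Cambridge University Press (2002), Chapter 10.

[15] S. T. Epstein, *Ground-state energy of a molecule in the adiabatic approximation*, J. Chem. Phys. 44 (1966).

[16] D. R. Herrick, *Degeneracies in energy levels of quantum systems of variable dimensionality*, J. Math. Phys. 16 (1975).

[17] A. N. Tikhomirov, *On the convergence rate in the central limit theorem for weakly dependent random variables*, Theory Probab. Appl. 25 (1980).

[18] B. Klartag, *A Berry–Esseen type inequality for convex bodies with an unconditional basis*, Probab. Theory Related Fields 145 (2009), arXiv:0705.0832.
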